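\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{A short proof of the joint source-channel coding theorem\\
for a classical-quantum multiple access channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two senders observe the two halves of a memoryless correlated source on finite
alphabets. They wish to convey both halves to a receiver through a multiple
access channel with finite classical input alphabets and a finite-dimensional
quantum output. Wilde and Savov showed that this is possible when the four
inequalities of Cover, El Gamal, and Salehi hold strictly, with Holevo
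quantities in place of mutual informations. We give a short, self-contained
proof of their theorem. The receiver uses the ordinary square-root measurement
of the output states. Its error is at most the trace norm of the off-diagonal
part of a Gram matrix, and the triangle inequality splits this norm into four
terms, all bounded by one argument. No typical projectors or tilted states are
needed. We also show that two clauses of the original statement, the admission
of equality and the cardinality bound, fail in general, and we prove corrected
versions of both.
\end{abstract}

Consider two senders who cannot talk to each other. The first observes a
sequence $U^{n}$ and the second a sequence $V^{n}$, where the pairs
$(U_{i},V_{i})$ are independent samples from a distribution $p(u,v)$. Each
controls one input of a multiple access channel, and after $n$ uses of the
channel the receiver must reproduce both sequences. Cover, El Gamal, and Salehi
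(CES) observed that the senders may lose by compressing their sequences first,
because compression discards a correlation that could have coordinated their
inputs \cite{CES80}. The CES code draws each codeword conditionally on the
source sequence it represents. Over a classical channel it succeeds under four
information inequalities, one for each way of confusing two source pairs.

When the channel output is a quantum state $\rho_{x_{1},x_{2}}$, as in Winter's
model \cite{Winter01}, each kind of confusion can still be excluded by a
suitable test. The four tests need not commute, however, so the receiver cannot
simply apply them all. Wilde and Savov overcame this obstacle and extended the
CES theorem to such channels \cite{WS12}. The purpose of this paper is to give a
simpler proof of their result, in the following form. Throughout, alphabets are
finite, the output system $B$ has finite dimension $d$, and entropies are in
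bits.

\begin{theorem}
\label{thm:main}Let $(U,V)\sim p(u,v)$ be a memoryless source with common part
$W$, and let $(x_{1},x_{2})\mapsto\rho_{x_{1},x_{2}}^{B}$ be a
classical-quantum multiple access channel. Suppose that there are distributions
$p(s)$, $p(x_{1}|u,s)$, and $p(x_{2}|v,s)$, with $s$ in any finite set
$\mathcal{S}$, such that the state
\begin{equation}
\sum_{u,v,s,x_{1},x_{2}}p(u,v)\,p(s)\,p(x_{1}|u,s)\,p(x_{2}|v,s)\,
|u,v,s,x_{1},x_{2}\rangle\langle u,v,s,x_{1},x_{2}|^{UVSX_{1}X_{2}}
\otimes\rho_{x_{1},x_{2}}^{B}\label{eq:state}
\end{equation}
satisfies
\begin{equation}
\begin{aligned}
H(U|V) & <I(X_{1};B|X_{2}VS),\\
H(V|U) & <I(X_{2};B|X_{1}US),\\
H(UV|W) & <I(X_{1}X_{2};B|WS),\\
H(UV) & <I(X_{1}X_{2};B),
\end{aligned}\label{eq:ces}
\end{equation}
where any inequality whose left side is zero may be omitted. Then
$(U^{n},V^{n})$ can be sent over $n$ uses of the channel, with deterministic
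encoders $x_{1}^{n}(u^{n})$ and $x_{2}^{n}(v^{n})$, and with an error
probability that tends to zero exponentially in $n$.
\end{theorem}

The hypotheses differ from those printed in Ref.~\cite{WS12} in two places.
First, that paper writes $\leq$ in (\ref{eq:ces}), although its error bounds
require strict inequalities, as in Ref.~\cite{CES80}. The statement with $\leq$
is false. Appendix~\ref{sec:equality} gives a counterexample and shows that
$o(n)$ extra channel uses repair it. Second, that paper asserts a bound on
$|\mathcal{S}|$ that is at most $d^{2}$. Theorem~\ref{thm:main} allows every
finite $\mathcal{S}$, and so covers those within the bound.
Appendix~\ref{sec:cardinality} shows that imposing the bound loses generality,
and supplies one that does not.

The proof of Wilde and Savov builds on the two-sender decoders of
Refs.~\cite{FHSSW12,Sen11}. It uses five families of typical projectors. Four
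are nested in a prescribed order inside the measurement, and the fifth is applied
to the channel output. After the gentle operator lemma and the Hayashi-Nagaoka
inequality, four error terms remain, and each needs its own argument. Cheng later
gave a very short analysis of the square-root measurement \cite{Cheng23}. For a
multiple access channel, however, his bound tests a state against a \emph{sum} of
noncommuting alternatives, and one still has to pass from separate tests to this
joint one (see also Ref.~\cite[Remark~14]{KN26}). Sen combines separate tests by
tilting subspaces in an enlarged Hilbert space \cite{Sen21}. Wilde recently
distilled that method into a packing bound for a fixed code, with one test for
each error pattern \cite{Wilde26}. His proof attaches auxiliary labels to the
states, estimates the span of the tilted subspaces, applies Cheng's bound, and
removes the labels. His bound is the closest predecessor of our inequality
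(\ref{eq:packing}), which is a statement of the same kind.

Our proof never combines the tests. We split the error into four terms first, and
only then insert one test into each term. The ingredients have the following
origins. The Gram matrix analysis of the square-root measurement appears in
Ref.~\cite{HJSWW96} for pure states and in Ref.~\cite{Montanaro19} for mixed
states. Lee and Lami \cite{LL26} use the first inequality in (\ref{eq:gram})
below, and split a single block of the Gram matrix with a test, to bound the
error by a sum over pairs of states. Hayashi \cite{Hayashi07} applied the trace
inequality (\ref{eq:chernoff}) to channel coding. Splitting a trace norm by
inclusion and exclusion, so that each piece can be treated on its own, is the
idea behind the mean-zero decomposition of Cheng, Gao, and Berta \cite{CGB23} and
the telescoping argument of Colomer and Winter \cite{CW23}, which concern convex
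splitting and decoupling. Our contribution is to apply such a splitting to the
Gram matrix of a code, where it acts as a union bound over error events.

Section~\ref{sec:task} fixes the definitions, Section~\ref{sec:proof} proves
Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} lists some open
questions. Appendix~\ref{sec:trace} reproduces a short proof of the standard
trace inequality that we use. The other two appendices play no part in the proof
of the theorem.

\section{Information Processing Task}

\label{sec:task}The source emits $(u^{n},v^{n})$ with probability
$p(u^{n},v^{n})=\prod_{i}p(u_{i},v_{i})$. Its common part $W$ is the finest
random variable that both senders can compute, so that
\[
W=f(U)=g(V)\qquad\text{with probability one}
\]
for some functions $f$ and $g$. This identity is the only property of $W$ that
the proof uses.

A code of length $n$ consists of maps
$x_{1}^{n}:\mathcal{U}^{n}\rightarrow\mathcal{X}_{1}^{n}$ and
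$x_{2}^{n}:\mathcal{V}^{n}\rightarrow\mathcal{X}_{2}^{n}$, together with a
positive operator-valued measure (POVM) $\{\Lambda_{u^{n},v^{n}}\}$ on $B^{n}$.
The channel is memoryless, so that
$\rho_{x_{1}^{n},x_{2}^{n}}=\bigotimes_{i}\rho_{x_{1i},x_{2i}}$, and the error
probability of the code is
\[
P_{e}^{(n)}\equiv\sum_{u^{n},v^{n}}p(u^{n},v^{n})\Tr\left\{
(I-\Lambda_{u^{n},v^{n}})\,\rho_{x_{1}^{n}(u^{n}),x_{2}^{n}(v^{n})}\right\}  .
\]
Transmission is reliable if $P_{e}^{(n)}\rightarrow0$ for some sequence of codes.

\section{Achievability Proof}

\label{sec:proof}We bound the error for one sample of an arbitrary source and one
use of an arbitrary channel, and substitute $n$-fold products only at the end.
The random code is that of CES. We rely on two standard inequalities. The first
is the Cauchy-Schwarz inequality $\Vert XY\Vert_{1}\leq\Vert X\Vert_{2}\Vert
Y\Vert_{2}$ for the trace and Hilbert-Schmidt norms. The second, due to Audenaert
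\textit{et al.}~\cite{A07} and proved in Appendix~\ref{sec:trace}, concerns two
operators $P,Q\geq0$. If $T$ projects onto the support of the positive part
$(P-Q)_{+}$, then
\begin{equation}
\Tr\{(I-T)P\}+\Tr\{TQ\}=\Tr P-\Tr(P-Q)_{+}\leq\Tr\{P^{1-t}Q^{t}\},\qquad0<t<1.
\label{eq:chernoff}
\end{equation}

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The symbols $m=(u,v)$ and $m^{\prime}=(u^{\prime},v^{\prime})$ range over the
source pairs of positive probability, and $w$, $w^{\prime}$ denote their common
parts.\bigskip

\textbf{Code Generation and Encoding.} Draw $s(w)\sim p(s)$ independently for
each $w$. Given these, draw $x_{1}(u)\sim p(x_{1}|u,s(f(u)))$ for each $u$ and
$x_{2}(v)\sim p(x_{2}|v,s(g(v)))$ for each $v$, all independently. The senders
transmit $x_{1}(u)$ and $x_{2}(v)$, and the receiver obtains
$\rho_{m}\equiv\rho_{x_{1}(u),x_{2}(v)}$.

We classify pairs $m\neq m^{\prime}$ by the variable
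$K\in\{V,U,W,\emptyset\}$ that they share, where $\emptyset$ is a constant:
\[
\begin{array}{c|l|l|l}
K & m\sim_{K}m^{\prime}\text{ means} & \text{codebook entries used by both} &
Z_{K}\\\hline
V & u\neq u^{\prime},\ v=v^{\prime} & s(w),\ x_{2}(v) & (V,S,X_{2})\\
U & u=u^{\prime},\ v\neq v^{\prime} & s(w),\ x_{1}(u) & (U,S,X_{1})\\
W & u\neq u^{\prime},\ v\neq v^{\prime},\ w=w^{\prime} & s(w) & (W,S)\\
\emptyset & w\neq w^{\prime} & \text{none} & \emptyset
\end{array}
\]
Each pair lies in exactly one class, because $u=u^{\prime}$ or $v=v^{\prime}$
forces $w=w^{\prime}$. With $Z_{K}$ defined by the last column, the four
inequalities (\ref{eq:ces}) all read
\begin{equation}
H(UV|K)<I(X_{1}X_{2};B|Z_{K})=H(B|Z_{K})-H(B|X_{1}X_{2}).\label{eq:uniform}
\end{equation}

\textbf{Decoding POVM.} The receiver performs the square-root measurement
\[
\Lambda_{m}\equiv\tau^{-1/2}\,p(m)\rho_{m}\,\tau^{-1/2},\qquad
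\tau\equiv\sum_{m}p(m)\rho_{m}.
\]
The inverse is taken on the support of $\tau$. The projector onto the kernel of
$\tau$ has probability zero in every $\rho_{m}$ and may be assigned to any
outcome.\bigskip

\textbf{Error Analysis for a Fixed Code.} We claim that, for any projectors
$T_{m}^{K}$ on $B$, the error probability of this measurement satisfies
\begin{equation}
P_{e}\leq\sum_{K}\left(  4\sqrt{\alpha_{K}}+\sqrt{\beta_{K}}\right)  ,
\label{eq:packing}
\end{equation}
where
\[
\alpha_{K}\equiv\sum_{m}p(m)\Tr\{(I-T_{m}^{K})\rho_{m}\},\qquad
\beta_{K}\equiv\sum_{m}\ \sum_{m^{\prime}\sim_{K}m}p(m^{\prime})
\Tr\{T_{m}^{K}\rho_{m^{\prime}}\}.
\]

Let $A$ be the block row with entries $A_{m}\equiv\sqrt{p(m)\rho_{m}}$. Let
$G\equiv A^{\dagger}A$ be the Gram matrix, with blocks $A_{m}A_{m^{\prime}}$, and
let $D$ be its block-diagonal part. Both are positive semidefinite with unit
trace. Since $AA^{\dagger}=\tau$, the positive semidefinite matrix
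$A^{\dagger}\tau^{-1/2}A$ has square $G$, and so it equals $\sqrt{G}$. Its
$(m,m^{\prime})$ block satisfies
$\Vert A_{m}\tau^{-1/2}A_{m^{\prime}}\Vert_{2}^{2}
=p(m)\Tr\{\Lambda_{m^{\prime}}\rho_{m}\}$. Thus $P_{e}$ is the sum of the squared
norms of the off-diagonal blocks of $\sqrt{G}$. As $\sqrt{D}$ is block diagonal,
\begin{equation}
P_{e}\leq\Vert\sqrt{G}-\sqrt{D}\Vert_{2}^{2}=2-2\Tr\{\sqrt{G}\sqrt{D}\}
\leq2\Tr(G-D)_{+}=\Vert G-D\Vert_{1}.\label{eq:gram}
\end{equation}
The second inequality is (\ref{eq:chernoff}) at $t=1/2$, which is the
Powers-St\o rmer inequality \cite{PS70}.

Let $\mathcal{E}_{K}$ be the map that keeps the blocks with
$m\sim_{K}m^{\prime}$ and sets the others to zero. Then
$G-D=\sum_{K}\mathcal{E}_{K}(G)$, and the triangle inequality gives
\begin{equation}
P_{e}\leq\sum_{K}\Vert\mathcal{E}_{K}(G)\Vert_{1}.\label{eq:union}
\end{equation}
Similarly, let $\Delta_{K}$ keep the blocks with $K(m)=K(m^{\prime})$. This map
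does not increase the trace norm of any matrix, because it is an average of
unitary conjugations (attach an independent random sign to each value of $K$).
From the table,
\[
\mathcal{E}_{V}=\Delta_{V}(\id-\Delta_{U}),\quad
\mathcal{E}_{U}=\Delta_{U}(\id-\Delta_{V}),\quad
\mathcal{E}_{W}=\Delta_{W}(\id-\Delta_{U})(\id-\Delta_{V}),\quad
\mathcal{E}_{\emptyset}=\id-\Delta_{W}.
\]
Hence $\Vert\mathcal{E}_{K}(X)\Vert_{1}\leq4\Vert X\Vert_{1}$ for every $K$ and
every block matrix $X$.

Now fix $K$. Let $L$ be the block row with entries $(I-T_{m}^{K})A_{m}$, and let
$N$ be the matrix whose $(m,m^{\prime})$ block is $T_{m}^{K}A_{m^{\prime}}$ if
$m\sim_{K}m^{\prime}$ and zero otherwise. Then
$\Vert L\Vert_{2}^{2}=\alpha_{K}$ and $\Vert N\Vert_{2}^{2}=\beta_{K}$. The
identity
$A_{m}A_{m^{\prime}}=A_{m}(I-T_{m}^{K})A_{m^{\prime}}+A_{m}T_{m}^{K}A_{m^{\prime}}$
gives $\mathcal{E}_{K}(G)=\mathcal{E}_{K}(L^{\dagger}A)+\sqrt{D}\,N$, and
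therefore
\[
\Vert\mathcal{E}_{K}(G)\Vert_{1}\leq4\Vert L\Vert_{2}\Vert A\Vert_{2}
+\Vert\sqrt{D}\Vert_{2}\Vert N\Vert_{2}=4\sqrt{\alpha_{K}}+\sqrt{\beta_{K}}.
\]
Together with (\ref{eq:union}), this proves (\ref{eq:packing}).\bigskip

\textbf{Expectation over the Code.} If $H(UV|K)=0$, then $K$ determines $m$, so
class $K$ is empty and the choice $T_{m}^{K}=I$ gives $\alpha_{K}=\beta_{K}=0$.
Fix any other $K$. Let $\sigma_{z}$ be the state of $B$ in (\ref{eq:state})
conditioned on $Z_{K}=z$, and let $\sigma_{m^{\prime},z}$ be the state
conditioned also on $(U,V)=m^{\prime}$.

Fix $m$, put $k=K(m)$, and condition on the codebook entries
$c=(s(w),x_{1}(u),x_{2}(v))$ that $m$ uses. They determine $\rho_{m}$ and a value
$z=z(m,c)$ of $Z_{K}$. If $m^{\prime}\sim_{K}m$, then $m^{\prime}$ uses the
shared entries listed in the table, and given those, its other entries are
independent of $c$. Hence
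$\mathbb{E}\{\rho_{m^{\prime}}\,|\,c\}=\sigma_{m^{\prime},z}$, and
\begin{equation}
\mathbb{E}\Big\{\sum_{m^{\prime}\sim_{K}m}p(m^{\prime})\rho_{m^{\prime}}
\,\Big|\,c\Big\}\leq p(k)\sum_{m^{\prime}:\,K(m^{\prime})=k}
p(m^{\prime}|k)\,\sigma_{m^{\prime},z}=p(k)\,\sigma_{z}.\label{eq:average}
\end{equation}
The inequality only adds positive semidefinite terms. The equality holds because,
in (\ref{eq:state}), $Z_{K}$ is independent of $(U,V)$ given $K$. For $K=V$, for
instance, the left side of (\ref{eq:average}) is
$\sum_{u^{\prime}\neq u}p(u^{\prime},v)\sum_{x_{1}}p(x_{1}|u^{\prime},s(w))\,
\rho_{x_{1},x_{2}(v)}$, and the right side is the same sum with $u^{\prime}=u$
included.

Take $T_{m}^{K}$ to be the projector in (\ref{eq:chernoff}) for $P=p(m)\rho_{m}$
and $Q=p(k)\sigma_{z}$. It depends on the codebook only through $c$, so
(\ref{eq:average}) and (\ref{eq:chernoff}) give, for $0<t<1$,
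\begin{align*}
\mathbb{E}\{\alpha_{K}+\beta_{K}\} &  \leq\sum_{m}\mathbb{E}\left\{
\Tr\{(I-T_{m}^{K})\,p(m)\rho_{m}\}+\Tr\{T_{m}^{K}\,p(k)\sigma_{z}\}\right\} \\
&  \leq\sum_{m}p(m)^{1-t}p(k)^{t}\ \mathbb{E}\Tr\{\rho_{m}^{1-t}\sigma_{z}^{t}\}\\
&  =\mathbb{E}\left\{  p(U,V|K)^{-t}\Tr\{\rho_{X_{1},X_{2}}^{1-t}\,
\sigma_{Z_{K}}^{t}\}\right\}  \equiv\phi_{K}(t).
\end{align*}
The last expectation is over the classical variables in (\ref{eq:state}). By
(\ref{eq:packing}) and concavity of the square root, the expected error, and so
the error of at least one code, obeys
\begin{equation}
P_{e}\leq5\sum_{K:\,H(UV|K)>0}\sqrt{\phi_{K}(t)}.\label{eq:one-shot}
\end{equation}

\textbf{Many Channel Uses.} Apply (\ref{eq:one-shot}) to the $n$-fold products of
the source, the channel, and the three coding distributions, with $f$ and $g$
acting letter by letter. The probabilities and states that define $\phi_{K}$ all
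factor, so some code of length $n$ has
\[
P_{e}^{(n)}\leq5\sum_{K:\,H(UV|K)>0}\phi_{K}(t)^{n/2}.
\]
Since $\sigma_{Z_{K}}=\mathbb{E}\{\rho_{X_{1},X_{2}}\,|\,Z_{K}\}$, the support of
$\sigma_{Z_{K}}$ contains that of $\rho_{X_{1},X_{2}}$ with probability one. For
states with this property,
$\Tr\{\rho^{1-t}\sigma^{t}\}=1+t\Tr\{\rho(\ln\sigma-\ln\rho)\}+O(t^{2})$ as
$t\downarrow0$. Therefore
\begin{equation}
\phi_{K}(t)=1-t\ln2\,\left[  H(B|Z_{K})-H(B|X_{1}X_{2})-H(UV|K)\right]
+O(t^{2}).\label{eq:taylor}
\end{equation}
By (\ref{eq:uniform}), the bracket is positive for each $K$ in the sum. A
sufficiently small fixed $t>0$ thus makes all these $\phi_{K}(t)$ less than one,
and $P_{e}^{(n)}$ decays exponentially.
\end{proof}

\section{Conclusion}

\label{sec:conclusion}Under the hypotheses of Theorem~\ref{thm:main}, the
square-root measurement of the unmodified output states decodes the CES code. The
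step that shortens the proof is (\ref{eq:union}), which separates the error
events before any test is chosen. This step does not depend on the number of
senders. If $m=(m_{1},\ldots,m_{r})$ and $\Delta_{j}$ keeps the blocks with
$m_{j}=m_{j}^{\prime}$, then the map
$\prod_{j\in J}(\id-\Delta_{j})\prod_{j\notin J}\Delta_{j}$ selects the pairs
that differ exactly on the set $J$. The same lines then prove (\ref{eq:packing})
with a sum over nonempty $J$ and with $2^{|J|}$ in place of $4$.

We leave three questions open:

\begin{enumerate}
\item Can the square roots in (\ref{eq:packing}) be removed at the price of
larger constants? They cost a factor of two in the error exponent.

\item Does a similar splitting apply when the correlated source is itself quantum?

\item What is the smallest bound on $|\mathcal{S}|$ that loses no generality?
\end{enumerate}

\appendix

\section{A Trace Inequality}

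\label{sec:trace}The equality in (\ref{eq:chernoff}) holds because
$\Tr\{T(P-Q)\}=\Tr(P-Q)_{+}$. The inequality is the following lemma. The proof is
due to Ozawa, as reported in Ref.~\cite{JOPS12}. It uses the L\"{o}wner-Heinz
theorem: if $0\leq X\leq Y$ and $0<t<1$, then $X^{t}\leq Y^{t}$
\cite[Chapter~V]{Bhatia97}.

\begin{lemma}
[Audenaert \textit{et al.} \cite{A07}]For matrices $P,Q\geq0$ and $0<t<1$,
\[
\Tr P-\Tr\{P^{1-t}Q^{t}\}\leq\Tr(P-Q)_{+}.
\]
\end{lemma}

\begin{proof}
Put $R\equiv Q+(P-Q)_{+}$, so that $R\geq P$ and $R\geq Q$. Then
\[
\Tr\{P^{1-t}(P^{t}-Q^{t})\}\leq\Tr\{P^{1-t}(R^{t}-Q^{t})\}
\leq\Tr\{R^{1-t}(R^{t}-Q^{t})\}\leq\Tr R-\Tr Q.
\]
The first step uses $P^{t}\leq R^{t}$. The second uses $P^{1-t}\leq R^{1-t}$ and
$R^{t}-Q^{t}\geq0$. The third uses $R^{1-t}\geq Q^{1-t}$.
\end{proof}

\section{The Case of Equality}

\label{sec:equality}In this appendix a code may spend $n+\ell_{n}$ channel uses
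on $n$ source pairs, where $\ell_{n}\geq0$.

\begin{proposition}
Suppose that (\ref{eq:ces}) holds with $\leq$ in place of $<$. Then reliable
transmission is possible whenever $\ell_{n}/\sqrt{n}\rightarrow\infty$. For some
source and channel satisfying this hypothesis, it is impossible whenever
$\ell_{n}=O(\sqrt{n})$, and in particular when $\ell_{n}=0$.
\end{proposition}

\begin{proof}
Extend every codeword by $\ell_{n}$ independent uniform letters. In
(\ref{eq:one-shot}), the function $\phi_{K}$ then becomes
$\phi_{K}^{n}\psi_{K}^{\ell_{n}}$, where $\psi_{K}$ is defined like $\phi_{K}$
but with constant $U,V,S$ and independent uniform inputs. By (\ref{eq:taylor}),
$\psi_{K}(t)=1-tJ_{K}\ln2+O(t^{2})$, where
\[
J_{V}=I(X_{1};B|X_{2}),\qquad J_{U}=I(X_{2};B|X_{1}),\qquad
J_{W}=J_{\emptyset}=I(X_{1}X_{2};B)
\]
are evaluated for those inputs. If $J_{K}=0$, then $\rho_{x_{1},x_{2}}$ does not
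depend on $x_{1}$, on $x_{2}$, or on either input, respectively. The
corresponding right side of (\ref{eq:ces}) then vanishes, and so does $H(UV|K)$.
Thus $J_{K}>0$ for every $K$ that occurs in (\ref{eq:one-shot}). Consequently
there are constants $a,b>0$ such that $\phi_{K}(t)\leq e^{at^{2}}$ and
$\psi_{K}(t)\leq e^{-bt}$ for these $K$ and all small $t>0$. Taking
$t=1/\sqrt{n}$ gives
$\phi_{K}^{n}\psi_{K}^{\ell_{n}}\leq e^{a-b\ell_{n}/\sqrt{n}}\rightarrow0$.

For the second claim, let $U=V$ have distribution
$(\frac{1}{2},\frac{1}{8},\frac{1}{8},\frac{1}{8},\frac{1}{8})$, and let
$\rho_{x_{1},x_{2}}=|x_{1}x_{2}\rangle\langle x_{1}x_{2}|$ with binary inputs.
For constant $S$ and uniform inputs independent of the source, the four
inequalities read $0\leq1$, $0\leq1$, $0\leq2$, and $2\leq2$. We have
$-\log_{2}p(U^{n})=2n+R_{n}$, where $R_{n}$ is a sum of $n$ independent uniform
signs. The traces of the POVM elements sum to $4^{n+\ell_{n}}$. Hence the
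sequences with $R_{n}\geq2\ell_{n}+n^{1/4}$ contribute at most $2^{-n^{1/4}}$ to
the success probability, and every code has
\[
P_{e}^{(n)}\geq\Pr\{R_{n}\geq2\ell_{n}+n^{1/4}\}-2^{-n^{1/4}}.
\]
By the central limit theorem, the right side has a positive lower limit if
$\ell_{n}=O(\sqrt{n})$. It tends to $1/2$ if $\ell_{n}=0$.
\end{proof}

\section{Cardinality of the Auxiliary Variable}

\label{sec:cardinality}The first half of the next proposition is a standard
application of the Fenchel-Eggleston-Carath\'{e}odory theorem: each point in the
convex hull of a connected compact subset of $\mathbb{R}^{j}$ is a convex
combination of at most $j$ points of that subset \cite[Appendix~A]{EK11}.

\begin{proposition}
Any values of the four right sides of (\ref{eq:ces}) that can be attained with a
finite $\mathcal{S}$ can be attained with
$|\mathcal{S}|\leq\min\{|\mathcal{X}_{1}||\mathcal{X}_{2}|+2,\ d^{2}+3\}$. There
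are a source and a channel with $d=2$ for which (\ref{eq:ces}) can be satisfied
with $|\mathcal{S}|=5$, but not with $|\mathcal{S}|\leq d^{2}$, even if equality
is allowed.
\end{proposition}

\begin{proof}
Each $s$ selects a pair of kernels $(p(x_{1}|u),p(x_{2}|v))$ from a connected
compact set. The first three right sides are averages over $s$ of continuous
functions of this pair. The fourth is determined by $p(x_{1},x_{2})$, which
amounts to $|\mathcal{X}_{1}||\mathcal{X}_{2}|-1$ more averages. It is also
determined by the state of $B$ and $H(B|X_{1}X_{2})$, which amount to $d^{2}$
averages. The theorem just quoted gives the first claim.

\textbf{The channel.} Let $\mathcal{X}_{1}=\{1,2,3,4,4^{\prime},5\}$ and
$\mathcal{X}_{2}=\{1,2,3,4,5,5^{\prime}\}$. The \emph{label} of a letter is its
number without the prime. Fix distinct unit vectors
$r,r^{\prime}\in\mathbb{R}^{3}$ with positive coordinates, and let
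$e_{1},e_{2},e_{3}$ be the standard basis. The output qubit has Bloch vector
$-e_{i}$ on input $(i,i)$ for $i\leq3$, Bloch vector $r$ on $(4,4)$ and $(5,5)$,
and Bloch vector $r^{\prime}$ on $(4^{\prime},4)$ and $(5,5^{\prime})$. It is
maximally mixed when the labels differ.

Give $S$ the distribution $p(4)=p(5)=q$ and $p(i)=q(r_{i}+r_{i}^{\prime})$ for
$i\leq3$, where $q<1/2$ is fixed by normalization. Let each sender ignore the
source and choose uniformly among the letters with label $S$. The outputs are
then pure and their average is maximally mixed. The right sides of (\ref{eq:ces})
are $q\chi$, $q\chi$, $2q\chi$, and $1$, where $\chi\in(0,1]$ is the entropy of
the state with Bloch vector $(r+r^{\prime})/2$.

\textbf{The sources.} Fix $0<\epsilon<q\chi$. For each $j\geq2$, let
$U=(W,U^{\prime})$ and $V=(W,V^{\prime})$, where $W,U^{\prime},V^{\prime}$ are
independent and $U^{\prime},V^{\prime}$ are bits of entropy $\epsilon$. Let $W=0$
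with probability $1-\eta_{j}$, and let $W$ be uniform on $\{1,\ldots,j\}$
otherwise. By continuity we can choose $\eta_{j}$ so that
$H(W)=(1-2\epsilon)(1-1/j)$, and then $\eta_{j}\leq1/\log_{2}j\rightarrow0$. The
left sides of (\ref{eq:ces}) are $\epsilon$, $\epsilon$, $2\epsilon$, and
$1-(1-2\epsilon)/j$. So five values of $S$ suffice for every $j$.

\textbf{Four values do not suffice.} Suppose that for every $j$ the non-strict
inequalities could be met with $|\mathcal{S}|\leq4$. Given $(W,S)$, the pair
$(U^{\prime},X_{1})$ is independent of $(V^{\prime},X_{2})$. The first two right
sides therefore equal $I(X_{1};B|X_{2}WS)$ and $I(X_{2};B|X_{1}WS)$, and the law
of $(S,X_{1},X_{2})$ given $W=0$ has the form $p(s)p(x_{1}|s)p(x_{2}|s)$. Take a
subsequential limit of these laws. Since $\eta_{j}\rightarrow0$ and the Holevo
quantities are bounded and continuous, the limit is a law of the same form with
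\[
I(X_{1};B|X_{2}S)\geq\epsilon,\qquad I(X_{2};B|X_{1}S)\geq\epsilon,\qquad
I(X_{1}X_{2};B)\geq1.
\]
The last inequality forces the outputs to be pure with probability one and the
mean Bloch vector to be zero. The two labels therefore agree with probability
one. As they are independent given $S$, their common value is a function of $S$.
Label $4$ must occur, since otherwise $X_{1}$ is a function of $S$ and the first
inequality fails. The second inequality likewise requires label $5$. These labels
contribute positively to all three coordinates of the mean Bloch vector, so
labels $1$, $2$, and $3$ must occur too. Thus $S$ takes at least five values, a
contradiction.
\end{proof}

\end{document}
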